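# On the Optimal Choice of Moments in Multivariate Discrete Moment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multivariate discrete moment problem an expectation is bounded from both sides by means of finitely many moments. We ask which $N$ moments bring the sharp bounds closest together. We answer this, up to a constant factor, in every fixed dimension $s\ge2$, for distributions that are within a constant factor of the uniform one on a sufficiently large equidistant grid. The power moments with exponents in a hyperbolic cross determine every orthant probability to within $O(N^{-1}(\log N)^{2(s-1)})$. The main result (Theorem 4.1) implies that no system of $N$ generalized moments achieves a smaller order, even if it is chosen with knowledge of the distribution. For a normalized class of functions with nonnegative mixed differences up to order $\rho$ in each variable, the optimal order is $N^{-\rho}(\log N)^{(\rho+1)(s-1)}$. Moments of bounded total order reach only the order $N^{-\rho/s}$, and adding marginal moments does not improve this.

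**Keywords:** Discrete moment problem, Probability bounds, Higher order convexity, Hyperbolic cross, Kolmogorov width

## 1 Introduction

Let $X=(X_1,\dots,X_s)$, $s\ge2$, be a random vector with distribution $p$ on
$$Z=Z_1\times\dots\times Z_s,\qquad Z_j=\{0,\dots,n_j-1\}.$$
Suppose that the generalized moments $\mu_i=E[u_i(X)]$ of a system $U=(u_1,\dots,u_N)$ of real functions on $Z$ are known. The sharp bounds for $E[f(X)]$ are the optimum values of the linear programs
$$
\begin{aligned}
&\min(\max)\ \sum_{z\in Z}f(z)x_z\\
&\text{subject to}\quad \sum_{z}u_i(z)x_z=\mu_i\ \ (i=1,\dots,N),\qquad \sum_z x_z=1,\qquad x\ge0 .
\end{aligned}\tag{1}
$$
We call their difference $\Gamma(f,U)$ the *gap*. If $U$ consists of the monomials $z^\alpha$, $\alpha\in H$, we write $\Gamma(f,H)$.

The linear programming theory of (1) is due to Prékopa (1990, 1998). In the multivariate case he used the moments of total order $|\alpha|=\alpha_1+\dots+\alpha_s\le m$. Nagy and Prékopa (2000) added marginal moments of higher order, that is, they took
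$$H=\{\alpha:|\alpha|\le m\}\cup\{k\mathbf e_j: k\le m_j,\ j=1,\dots,s\},\tag{2}$$
where $\mathbf e_j$ is the $j$th unit vector. They constructed dual feasible bases for higher order convex objective functions, and Mádi-Nagy (2009) continued this work. In Example 6.3 of Nagy and Prékopa, the bases for a set (2) give closer bounds than those for a larger set of bounded total order. This raises a question that precedes the solution of (1): which moments should be collected, and how small can $N$ moments make the gap?

We assume that, for some $D\ge1$,
$$\frac1{D|Z|}\le p(z)\le\frac D{|Z|},\qquad z\in Z.\tag{3}$$
Fix an integer $\rho\ge1$, and let all $n_j>\rho$. Let $\mathcal C_\rho$ be the class of functions on $Z$ whose forward differences satisfy
$$\Delta^\alpha f\ge0\ \text{ if all }\alpha_j\le\rho,\qquad n_1^{\alpha_1}\cdots n_s^{\alpha_s}\Delta^\alpha f\le1\ \text{ if all }\alpha_j<\rho .$$
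The class $\mathcal C_1$ contains the indicators that give the probabilities $P(X_1\ge r_1,\dots,X_s\ge r_s)$. We prove that, under (3), for large $N$ and $n_j\ge N^{2/3}$,
$$\inf_{U}\ \sup_{f\in\mathcal C_\rho}\Gamma(f,U)\ \asymp\ \varepsilon_N:=\frac{(\log N)^{(\rho+1)(s-1)}}{N^\rho}.\tag{4}$$
The infimum is over all systems of $N$ functions, and the implied constants depend only on $s,\rho,D$. The order is attained by power moments.

The upper estimate adapts known tools: one-sided approximation (Freud (1955)) and the construction of Smolyak (1963). The rate $\varepsilon_N$ is familiar from approximation by hyperbolic cross polynomials; see Dũng, Temlyakov and Ullrich (2018).

The main work is the lower estimate for arbitrary $U$. A basic solution of (1) has at most $N+1$ atoms, so one may try the discrepancy method of Roth (1954), but for $\rho=1$ this leads only to $N^{-1}(\log N)^{(s-1)/2}$. What we prove is, by duality, a lower bound for a Kolmogorov width in $L_1$, for functions whose mixed derivative is a bounded measure. The closest earlier results known to us are the width estimates of Galeev (1990) and of Malykhin and Ryutin (2017), for classes of mixed smoothness in $L_q$ with $q>1$. They rest on inequalities of Littlewood–Paley type, which fail at $q=1$. We know of no earlier determination of the order at this endpoint.

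Section 2 contains the univariate tools. In Section 3 we estimate the gap for every lower set of power moments. Section 4 proves the main theorem, and Section 5 derives (4) from it. Section 6 gives examples.

Throughout, $c$ and $C$ are positive constants that depend only on $s$ and $\rho$ and may change from line to line. The average of a function over $Z$, or over $Z_j$, is denoted by $\operatorname{av}$.

## 2 Higher Order Convex Functions and Truncated Powers

Let $\pi(y)=(y+1)\cdots(y+\rho-1)/(\rho-1)!$. For integer $y$ put $\varphi(y)=\pi(y)$ if $y\ge0$, and $\varphi(y)=0$ otherwise. Define
$$f_r(z)=\prod_{j=1}^s n_j^{1-\rho}\varphi(z_j-r_j),\qquad r\in Z.$$
For $\rho=1$ this is the indicator of $z\ge r$. We have $0\le\varphi(y)\le(y+1)^{\rho-1}$ for $y\ge0$. Taking a difference of $\varphi$ lowers $\rho$ by one and shifts the argument, and $\Delta^\rho\varphi$ is a unit mass. Hence $f_r\in\mathcal C_\rho$.

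In one variable, Newton's formula with remainder reads
$$f(z)=\sum_{i<\rho}\Delta^if(0)\binom zi+\sum_{r=\rho}^{n-1}\Delta^\rho f(r-\rho)\,\varphi(z-r).\tag{5}$$
Call $n^{-i}\binom zi$, $i<\rho$, and $n^{1-\rho}\varphi(z-r)$ *elementary functions*. Their values lie in $[0,1]$.

Applying (5) in each variable, we write $f\in\mathcal C_\rho$ as a nonnegative combination of products of elementary functions. The sums over $r$ telescope, so the coefficients add up to at most $(\rho+1)^s$. Since the gap is sublinear in $f$, it suffices to bound it from above for such products.

**Lemma 2.1** *For every elementary function $f$ on $\{0,\dots,n-1\}$ and every $k\ge1$ there are polynomials $a,e$ of degree less than $k$ such that $|f-a|\le e$ on this set and $\operatorname{av}(e)\le Ck^{-\rho}$.*

**Proof.** For bounded $k$ take $a=0$, $e=1$. If $k\ge n$, or if $f$ is a polynomial of degree less than $k$, take $e=0$. There remains the case $f(z)=n^{1-\rho}\varphi(z-r)$, $C\le k<n$.

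Let $y=(z-r+\frac12)/n$, and let $h\le n$ be odd. Define the polynomials
$$J(y)=\Big(\frac{\sin(h\arcsin y)}y\Big)^2,\qquad S(y)=\int_{-1}^yJ\Big/\int_{-1}^1J .$$
The denominator is at least $ch$, and $J(y)\le y^{-2}$. Thus $S$ increases from $0$ to $1$ on $[-1,1]$, $S(0)=\frac12$, and $S(1-S)\le C/(1+h|y|)$.

Put $v=2\rho+2$. Let $\beta(S)$ be the probability of at least $v$ successes in $2v-1$ independent trials with success probability $S$. It differs from the indicator of $y>0$ by at most $8^v(S(1-S))^v$. Also
$$n^{1-\rho}|\pi(z-r)|\le Ch^{1-\rho}(1+h^2y^2)^\rho .$$
Therefore $|f-a|\le e$ holds with
$$a=n^{1-\rho}\pi(z-r)\beta(S),\qquad e=Ch^{1-\rho}(1+h^2y^2)^\rho\,(S(1-S))^v.$$
Since $e\le Ch^{1-\rho}/(1+h^2y^2)$ and $h\le n$, we get $\operatorname{av}(e)\le Ch^{-\rho}$. Both degrees are at most $Ch$, so we may take $h$ to be a small multiple of $k$. $\square$

**Lemma 2.2** *Let $n/4\le r\le3n/4$ and $f(z)=n^{1-\rho}\varphi(z-r)$. For the integers $l\ge0$ with $2^l\le n/(256\rho)$ there are functions $\psi_l$ on $\{0,\dots,n-1\}$, orthogonal to all polynomials of degree at most $2^l$, such that*
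$$\operatorname{av}(\psi_lf)\ge c2^{-\rho l},\qquad \sum_l|\psi_l|\le C.$$

**Proof.** Put $K=2^{l+1}-1$ and $h=\lfloor n/2^{l+4}\rfloor\ge16\rho$. The polynomial $\chi(y)=\sin(K\arcsin(y/K))/y$ has degree $K-1$. Hence the weights
$$\gamma_i=(-1)^i\chi(i)\binom{2K}{K+i}\Big/\binom{2K}K,\qquad |i|\le K,$$
annihilate the polynomials of degree at most $K$. Moreover $\gamma_0=1$, and $|\gamma_i|\le1/|i|$ for $i\ne0$.

Let $F(t)=\sum_i\gamma_i\varphi(t+ih)$. Define
$$\psi_l(r+t+ih)=\gamma_i\operatorname{sign}F(t)\qquad\text{for } h/4\le|t|<h/2,\ \ |i|\le K,$$
and $\psi_l=0$ elsewhere. These points are distinct and belong to the support. The orthogonality holds for each $t$ separately.

We have $\psi_l(z)=0$ for $|z-r|<h/4$, and $|\psi_l(z)|\le2h/|z-r|$ otherwise. The values of $h$ decrease geometrically with $l$, so $\sum_l|\psi_l|\le C$.

On $0<t<h$ and on $-h<t<0$ the function $F$ is a polynomial of degree less than $\rho$, and the two polynomials differ by $\pi(t)$. On one of the two sides, therefore, its $(\rho-1)$st difference with step $v=\lfloor h/(8\rho)\rfloor$ has absolute value at least $v^{\rho-1}/2$. That side of $h/4\le|t|<h/2$ contains $v$ disjoint progressions with $\rho$ terms and step $v$. Consequently
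$$\operatorname{av}(\psi_lf)=n^{-\rho}\sum_{h/4\le|t|<h/2}|F(t)|\ge c(v/n)^\rho\ge c2^{-\rho l}.\qquad\square$$

## 3 Bounds When a Lower Set of Power Moments is Known

A finite nonempty set $H$ of exponents is a *lower set* if $\alpha\in H$ and $0\le\beta\le\alpha$ imply $\beta\in H$. For such a set the power moments and the binomial moments carry the same information.

We shall use the following observation. If $|g|\le1$ and $g$ is orthogonal to $1,u_1,\dots,u_N$, then by (3) both vectors $p\pm g/(D|Z|)$ are feasible in (1). Hence
$$\Gamma(f,U)\ge\frac2D\operatorname{av}(fg).\tag{6}$$

**Theorem 3.1** *Assume (3), and let $H$ be a lower set. For every $f\in\mathcal C_\rho$,*
$$\Gamma(f,H)\le CD\sum_{\alpha\notin H}\prod_{j=1}^s(1+\alpha_j)^{-\rho-1}.\tag{7}$$
*If $n_j/4\le r_j\le3n_j/4$ for all $j$, then*
$$\Gamma(f_r,H)\ge\frac cD\sum_{\substack{\alpha\notin H\\ 1+\alpha_j\le n_j/(512\rho)\ \text{for all }j}}\ \prod_{j=1}^s(1+\alpha_j)^{-\rho-1}.\tag{8}$$

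**Proof.** Let $\mathcal L$ be the lower set of those $l\ge0$ for which $(2^{l_1}-1,\dots,2^{l_s}-1)\in H$.

For (7) we may assume that $f=\phi_1(z_1)\cdots\phi_s(z_s)$ with elementary factors. Let $a_{j,l},e_{j,l}$ be the polynomials of Lemma 2.1 for $\phi_j$ and $k=2^l$. Put $a_{j,-1}=0$ and $e_{j,-1}=1$. Define
$$P_h=\sum_{\substack{l\in\mathcal L\\ l_j=0\text{ for }j>h}}\ \prod_{j\le h}(a_{j,l_j}-a_{j,l_j-1})\prod_{j>h}\phi_j,\qquad h=0,\dots,s,$$
so that $P_0=f$. Let $\mathcal L_h$ consist of those $l\in\mathcal L$ with $l_j=0$ for $j>h$ and $l+\mathbf e_h\notin\mathcal L$. Summation over $l_h$ gives
$$P_{h-1}-P_h=\sum_{l\in\mathcal L_h}(\phi_h-a_{h,l_h})\prod_{j<h}(a_{j,l_j}-a_{j,l_j-1})\prod_{j>h}\phi_j .$$
This variable-by-variable decomposition follows the pattern of the residual formula of Nagy and Prékopa (2000). It shows that
$$P_s-Q\le f\le P_s+Q\ \text{ on }Z,\qquad Q=\sum_{h=1}^s\sum_{l\in\mathcal L_h}e_{h,l_h}\prod_{j<h}(e_{j,l_j}+e_{j,l_j-1}).\tag{9}$$
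All exponents of $P_s$ and $Q$ belong to $H$, so their expectations are the same for all feasible solutions. Since $Q\ge0$ on $Z$,
$$\Gamma(f,H)\le2E[Q(X)]\le CD\sum_h\sum_{l\in\mathcal L_h}2^{-\rho|l|}\le CD\sum_{l\notin\mathcal L}2^{-\rho|l|}.$$
If $l\notin\mathcal L$, then all $\alpha$ with $2^{l_j}\le1+\alpha_j<2^{l_j+1}$ lie outside $H$. They contribute at least $c2^{-\rho|l|}$ to the sum in (7). This proves (7).

For (8), take the functions $\psi_{j,l}$ of Lemma 2.2 in each variable. Let
$$g=\sum_l\prod_j\psi_{j,l_j}(z_j),$$
where $l$ runs over the vectors outside $\mathcal L$ with $2^{l_j}\le n_j/(256\rho)$ for all $j$. Then $|g|\le C$ and $\operatorname{av}(gf_r)\ge c\sum_l2^{-\rho|l|}$.

If $l\notin\mathcal L$ and $\alpha\in H$, then $\alpha_j<2^{l_j}-1$ for some $j$. Hence $g$ is orthogonal to $z^\alpha$. Each $\alpha$ in (8) determines one of the vectors $l$ above by $l_j=\lceil\log_2(1+\alpha_j)\rceil$, and the terms with the same $l$ add up to at most $C2^{-\rho|l|}$. Now (6) gives (8). $\square$

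## 4 A Theorem on Bounded Functions with Vanishing Moments

**Theorem 4.1** *Let $s\ge2$, $N\ge N_0(s,\rho)$, and $n_j\ge N^{2/3}$ for all $j$. For any functions $u_1,\dots,u_N$ on $Z$ there are $r\in Z$ and $g:Z\to[-1,1]$ such that $g$ is orthogonal to $1,u_1,\dots,u_N$ and*
$$\operatorname{av}(gf_r)\ge c\,\varepsilon_N .$$

The idea is as follows. Dyadic boxes of a given volume have about $(\log N)^{s-1}$ different shapes. If each shape is given its own copy of the grid, an orthogonal projection solves the problem. We then merge the copies in stages. Merging creates large values only on very small sets. We cut these values off and restore the moments by a small correction.

**Proof.** The construction has two large integer parameters, $R$ and $q$. They are fixed in Step 7, first $R$ and then $q$. Until then $c$ and $C$ depend on neither.

*Step 1. Cells.* Put $\nu=(2s-1)q$ and $L_j=\lfloor\log_2n_j\rfloor$, and suppose that $L_j\ge2q$. Give
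$$\Omega=\prod_j\{0,\dots,2^{L_j}-1\}\subset Z$$
the uniform measure of total mass $2^\nu$.

For an integer vector $0\le K\le L$, cut the $j$th side of $\Omega$ into $2^{K_j}$ equal intervals. The resulting boxes are the *$K$-cells*, and each has mass $2^{\nu-|K|}$. Let $E_K$ be the operator of averaging over them.

We have $E_KE_{K'}=E_{K\wedge K'}$, where $\wedge$ is the componentwise minimum. If $a\ge0$ is constant on the $K$-cells and $a'\ge0$ on the $K'$-cells, it follows that
$$\int aa'=\int (E_{K\wedge K'}a)\,a'\le2^{|K\wedge K'|-\nu}\int a\int a'.\tag{10}$$

*Step 2. A hierarchy of shapes.* For $|K|\ge\nu$, the *block* of $K$ is
$$B(K)=\{k\in\mathbb Z^s:\ |k|=\nu,\ k\le K\},$$
and $|K|-\nu$ is its *size*. Identify $k$ with its first $s-1$ coordinates. The blocks of size $b$ are then exactly the integer translates of $-\{y\in\mathbb Z^{s-1}:y\ge0,\ |y|\le b\}$. Distances are taken in the maximum norm.

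The inclusion $B(K')\subset B(K)$ implies $K'\le K$. If two blocks have distance at least $d\ge1$, then
$$|K\wedge K'|\le\nu-d.\tag{11}$$
Indeed, if $|K\wedge K'|\ge\nu$, the blocks meet. Otherwise we reach a point of either block from $K\wedge K'$ by $\nu-|K\wedge K'|$ unit increases, so their distance is at most this number.

**Lemma 4.2** *Let $R$ be large. A block of size at least $2^{3R^2}$ contains blocks with sizes between $2^{R^2-1}$ and $2^{2R^2}$, and mutual distances at least $2^{R^2-2}$, which cover all but a fraction $Ce^{-cR}$ of its points.*

**Proof of Lemma 4.2.** In round $i=1,\dots,R$, partition $\mathbb Z^{s-1}$ into cubes of side $h_i=2^{2R^2-iR}$. In every cube that lies in the still uncovered part of the given block, place a block of size $h_i/2$ at distance at least $h_i/4$ from the complement of the cube. It covers at least a fraction $c$ of the cube.

Every uncovered point outside these cubes lies in a cube that crosses the boundary of the given block or of a block placed earlier. For a block of size $b\ge h_i$, the crossing cubes contain at most $Ch_i/b$ times as many points as the block. Here $h_i/b\le2^{1-R}$, and the earlier blocks are disjoint. The uncovered fractions thus satisfy $\eta_i\le(1-c)\eta_{i-1}+C2^{-R}$, which proves the lemma. $\square$

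Put $R_i=2^{i-1}R$ and $b_i=2^{2R_i^2}$, so that $b_{i+1}=b_i^4$. For $q\ge b_1^4$ choose $\tau\ge2$ with $b_{\tau-1}^4\le q<b_{\tau-1}^{16}$, and redefine $b_\tau=q$. Let $d_i=\lceil b_i^{1/40}\rceil$.

We construct families $\mathcal K_\tau,\dots,\mathcal K_0$ of vectors, each family having disjoint blocks.

- $\mathcal K_\tau$ consists of the vector $(2q,\dots,2q)$. Its block has size $q$, and all its points satisfy $q\le k_j\le2q$.
- For $i=\tau,\dots,2$, apply Lemma 4.2 with parameter $R_{i-1}$ to the block of each $J\in\mathcal K_i$. The resulting vectors are the *children* of $J$. Together they form $\mathcal K_{i-1}$.
- The children of $J\in\mathcal K_1$ are the points of $B(J)$ whose first $s-1$ coordinates are divisible by $d_1$. They form $\mathcal K_0$.

Let $R$ be large. Then the block of $J\in\mathcal K_i$, $i\ge1$, has at most $b_i^s$ points. Distinct children of $J$ satisfy (11) with $d=d_i$. For $i\ge2$ this holds because $2^{R_{i-1}^2-2}\ge b_i^{1/32}/4$.

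The uncovered fractions add up to at most $\frac12$, and the blocks of $\mathcal K_1$ have sizes much greater than $d_1$. Hence
$$M:=2^\nu|\mathcal K_0|\ \ge\ c\,d_1^{1-s}q^{s-1}2^\nu .\tag{12}$$

*Step 3. Removal of the coarse part.* Let $\omega=2^{|L|-\nu}$, the number of points in a cell of unit mass. On $\Omega\times\Omega$ define the kernel
$$O(r,x)=\omega^{1-\rho}\prod_j\varphi(x_j-r_j).$$
A *row* of a kernel is obtained by fixing $r$, and a *column* by fixing $x$.

Let $\delta>0$ be a constant depending only on $s,\rho$, to be specified in Step 5. For an integer $t\ge s$, consider the functions that vanish outside a single $l$-cell with $|l|\le\nu-t+s$, and on that cell are polynomials of degree less than $\rho$ in each variable. Their span has dimension at most $Cq^{s-1}2^{\nu-t}$. By (12), we can make this at most $\delta M/2$ with
$$2^t\le Cd_1^{s-1}.\tag{13}$$
Suppose that $t\le\nu$ and $N\le\delta M/2$. Let $V$ be spanned by these functions and by the restrictions of $u_1,\dots,u_N$ to $\Omega$. Then $1\in V$ and $\dim V\le\delta M$.

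The set $\{x_j\ge r_j\}$ is the disjoint union of $\{r_j\}$ and of the right siblings of the dyadic intervals that contain $r_j$. So $\{x\ge r\}$ is a disjoint union of $l$-cells, with various $l$, each lying in the $(l-\mathbf 1)$-cell of $r$. Let $T(r,\cdot)$ be the part of $O(r,\cdot)$ on the cells with $|l|>\nu-t+s$. The rows of $O-T$ belong to $V$.

If $T(r,x)\neq0$, then $T(r,x)\le2^{t(\rho-1)}$, and $r,x$ share a $k$-cell for some $k$ with $|k|=\nu-t$. Such a cell has mass $2^t$. Identifying operators with their kernels, we obtain the pointwise inequality
$$0\le T\le2^{\rho t}\sum_{|k|=\nu-t}E_k,\tag{14}$$
where $0\le k\le L$.

*Step 4. Weights.* The following lemma is a form of the row reweighting theorem of Cohen et al. (2015), and is related to the change of density of Lewis (1978). We include a proof.

**Lemma 4.3** *Let $W$ be a space of functions on a finite set whose points have positive masses, and let $\Lambda>0$. There is a function $0\le w\le1$ with $\int(1-w)\le\dim W/\Lambda$ such that the kernel of the orthogonal projection $P$ onto $wW$ satisfies*
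$$|P(x,y)|\le\Lambda,\qquad\|P(x,\cdot)\|_2\le\sqrt\Lambda .$$

**Proof of Lemma 4.3.** Let $v$ be the column vector formed by a basis of $W$. For $\eta>0$ and a function $\sigma>0$, put $A=\eta I+\int\sigma vv^T$. The expression
$$\log\det A+\Lambda\int(\sigma-\log\sigma)$$
attains its minimum in $\sigma$, since its first term is bounded below. At the minimum,
$$\sigma(x)\,v(x)^TA^{-1}v(x)=\Lambda(1-\sigma(x)).$$
Thus $\sigma\le1$, and integration gives $\Lambda\int(1-\sigma)\le\dim W$. By the Cauchy–Schwarz inequality, for every coefficient vector $a$,
$$\sigma(x)(a^Tv(x))^2\le\Lambda\Big(\eta\|a\|^2+\int\sigma(a^Tv)^2\Big).$$
Let $\eta\to0$ along a sequence on which $\sigma$ converges, and let $w$ be the square root of the limit. Then $1-w\le1-w^2$, and $y(x)^2\le\Lambda\|y\|_2^2$ for all $y\in wW$. This means $\|P(x,\cdot)\|_2^2=P(x,x)\le\Lambda$, which also gives $|P(x,y)|\le\Lambda$. $\square$

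Let $\Omega_i$ be the disjoint union of copies of $\Omega$ indexed by $\mathcal K_i$. Functions on $\Omega_i$ are always required to be constant on the $K$-cells of the copy $K$. Kernels on $\Omega_i\times\Omega_i$ have this property in both variables. The mass of $\Omega_i$ is at most $Cq^{s-1}2^\nu$.

For a function $y$ on $\Omega$, let $\Pi_iy=(E_Ky)_{K\in\mathcal K_i}$. For a function $y=(y_J)$ on $\Omega_i$, let $\mathcal E_iy$ be the function on $\Omega_{i-1}$ with components $E_Ky_J$, where $K$ is a child of $J$. Then $\mathcal E_i\Pi_i=\Pi_{i-1}$. The adjoint of $\mathcal E_i$ adds up the components that belong to children of the same parent.

Start with $\Theta_\tau=\Pi_\tau$, and write $V_i=\Theta_iV$. For $i=\tau,\dots,1$, let $w_i$ be given by Lemma 4.3 for the space $V_i$ and $\Lambda_i=b_i^{s+1}$, and put
$$\Theta_{i-1}y=\mathcal E_i(w_i\Theta_iy).$$
Then $\dim V_i\le\delta M$, and $0\le\Theta_iy\le\Pi_iy$ for $y\ge0$. Furthermore,
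$$1-\Theta_{i-1}1\le\mathcal E_i\big((1-w_i)+(1-\Theta_i1)\big).$$
An element of $\mathcal K_i$ has at most $b_i^s$ descendants in $\mathcal K_0$. Iterating the last inequality, we get
$$\int_{\Omega_0}(1-\Theta_01)\le\sum_{i=1}^\tau b_i^s\,\frac{\delta M}{\Lambda_i}\le\delta M.\tag{15}$$

Let $O_i$ and $T_i$ be obtained from $O$ and $T$ by applying $\Pi_i$ in the variable $r$ and $\Theta_i$ in the variable $x$. The rows of $O_i-T_i$ lie in $V_i$. We claim that
$$\|T_i\|_2^2\le C4^{\rho t}q^{s-1}2^\nu.\tag{16}$$

By (14), and since $\Pi_i^*\Pi_i=\sum_{K\in\mathcal K_i}E_K$, the left side is at most $4^{\rho t}$ times the trace of
$$\Big(\sum_{|k|=\nu-t}E_k\Big)^2\Big(\sum_{K\in\mathcal K_i}E_K\Big)^2.$$
The Haar decomposition consists of orthogonal subspaces indexed by $0\le l\le L$, of dimension at most $2^{|l|}$. On the $l$th subspace, $E_K$ is the identity if $l\le K$ and zero otherwise. Only the indices with $|l|=\nu-h$, $h\ge0$, contribute.

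For such an $l$, at most $(h+1)^{s-1}$ of the vectors $k$ satisfy $k\ge l$. The same bound holds for the vectors $K\ge l$ in $\mathcal K_i$, because their disjoint blocks each contain a point that is $\ge l$. The trace is therefore at most
$$\sum_{h\ge0}(\nu+1)^{s-1}2^{\nu-h}(h+1)^{4s-4},$$
which proves (16).

*Step 5. The initial kernel.* The space $\Omega_0$ has $M$ cells of unit mass, so kernels on it are $M\times M$ matrices. Call a cell *interior* if at least $\rho$ cells of its copy lie on either side of it in each direction. Since $k_j\ge q$, at least $M/2$ cells are interior when $q$ is large.

Consider one variable, with cells of length $h$. Let $o_\iota(x)$ be the average of $h^{1-\rho}\varphi(x-r)$ over $r$ in the cell $\iota$. Combine $o_{\iota-\rho},\dots,o_{\iota+\rho}$ with the coefficients of the polynomial $(1-y)^{\rho-1}(1-y^{\rho+1})$. The generating function of $\varphi$ is $(1-\xi)^{-\rho}$, so that of the combination is
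$$\xi^{(\iota-\rho)h}\Big(\frac{1-\xi^h}{h(1-\xi)}\Big)^\rho\,\frac{1-\xi^{(\rho+1)h}}{1-\xi}.$$
This describes the indicator of an interval convolved with a probability distribution. The combination has values in $[0,1]$, equals $1$ on the cell $\iota$, and vanishes outside $2\rho+1$ cells.

Taking products over the variables, we obtain a matrix $W$ with operator norm at most $2^{\rho s}$ such that $F=WO_0$ has the following rows. For a cell $a$ that is not interior, the row is zero. For an interior cell $a$, it is $\Theta_0y_a$, where $0\le y_a\le1$, $y_a=1$ on $a$, and $y_a$ is supported on $(2\rho+1)^s$ cells of the same shape as $a$.

The operator $\Pi_0-\Theta_0$ preserves nonnegativity. Hence $1-F(a,a)\le(1-\Theta_01)(a)$ for interior $a$, and (15) gives
$$\operatorname{tr}F\ge M/2-\delta M.$$
For a $k$-cell $a$ with $|k|=|k'|=\nu$ we have $\|E_{k'}1_a\|_2^2=2^{|k\wedge k'|-\nu}=2^{-\|k-k'\|_1/2}$. The sum of these numbers over $k'$ is bounded, so $\|F\|_2^2\le CM$.

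Let $P_0$ be the orthogonal projection onto $V_0$, and put $g_0=W^T(I-P_0)$. Its rows are orthogonal to $V_0$. Its entries, and the $L_2$ norms of its rows and columns, are at most $2^{\rho s}$. Since $\|P_0\|_2^2\le\delta M$,
$$\langle g_0,O_0\rangle=\operatorname{tr}F-\langle P_0,F\rangle\ge\big(\tfrac12-\delta-\sqrt{C\delta}\big)M\ge M/4,\tag{17}$$
provided $\delta$ is small enough. This fixes $\delta$.

*Step 6. Merging the copies.* Put $A_0=2^{\rho s}$ and $A_i=A_{i-1}+2/b_i$, so that all $A_i\le C$. For $i=1,\dots,\tau$ we construct a kernel $g_i$ on $\Omega_i\times\Omega_i$ with these properties:

(a) its rows are orthogonal to $V_i$;

(b) $|g_i|\le A_i$;

(c) its rows and columns have $L_2$ norm at most $b_i^{12s}$;

(d) $|\langle g_i,O_i\rangle-\langle g_{i-1},O_{i-1}\rangle|\le b_i^C\,2^{-d_i/2}\,2^{\rho t}q^{s-1}2^\nu$.

Write $b=b_i$, $d=d_i$, $m=b^s$, $A=A_{i-1}$, $\Lambda=\Lambda_i$ and $S=b^{3s}$. The rows and columns of $g_{i-1}$ have norm at most $S$. For $i\ge2$ this follows from (c) and $b_{i-1}^4\le b$. For $i=1$ it holds when $R$ is large.

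Denote the components of $g_{i-1}$ by $g_{KK'}$. For $r$ in the copy $J$ and $x$ in the copy $J'$ of $\Omega_i$, put
$$G(r,x)=\sum_{K\text{ child of }J}\ \sum_{K'\text{ child of }J'}g_{KK'}(r,x).\tag{18}$$
There are at most $m^2$ terms. The rows and columns of $G$ have norm at most $m^2S$. By adjointness, the rows of $G$ are orthogonal to $w_iV_i$, and
$$\langle w_iG,O_i\rangle=\langle g_{i-1},O_{i-1}\rangle,\tag{19}$$
where $w_i$ acts in the variable $x$.

Let $Y=\operatorname{sign}(G)\,(|G|-A-1/b)_+$ be the excess of $G$. Where $Y\ne0$, at least two terms of (18) exceed $1/(bm^2)$ in absolute value. Therefore
$$|Y|\le m^2A\,(bm^2)^4\sum g_{K_1K_1'}^2\,g_{K_2K_2'}^2,$$
the sum being over the pairs of distinct terms of (18). We split these pairs into two kinds.

- If $K_1'\ne K_2'$, fix $r$ and integrate over $x\in\Omega_i$. By (10) and (11), these pairs contribute at most $2^{-d}(mS^2)^2$.
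- If $K_1'=K_2'$, then $K_1\neq K_2$. Fix $x$ and integrate over $r\in\Omega_i$. In the same way, these pairs contribute at most $2^{-d}mS^4$.

Integration in the remaining variable gives
$$\|Y\|_1\le b^C2^{-d}q^{s-1}2^\nu.\tag{20}$$

Let $P$ be the orthogonal projection onto $w_iV_i$, applied to rows. Call $r$ *good* if $\Lambda\|Y(r,\cdot)\|_1\le1/b$. Define
$$g_i=w_i\,(G-Y+PY)$$
on the good rows, and $g_i=0$ on the others.

Since $PG=0$, we have $G-Y+PY=(I-P)(G-Y)$. This proves (a), and also the bound on the rows in (c). On a good row $|PY|\le1/b$ by Lemma 4.3, and $|G-Y|\le A+1/b$. This proves (b).

To bound the columns, note that $|Y|\le G^2$, because $A\ge1$. All rows and columns of $Y$ thus have $L_1$ norm at most $m^4S^2$. By Schur's test, the operator with kernel $Y$ has norm at most $m^4S^2$. The column of $PY$ at $x$ is the image of $P(x,\cdot)$ under this operator. So the columns of $g_i$ have norm at most
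$$m^2S+m^4S^2\sqrt\Lambda\le b^{12s},$$
which completes (c).

By Markov's inequality, the set of $r$ that are not good has mass at most $b\Lambda\|Y\|_1$. Hence, by (20),
$$\|g_i-w_iG\|_2^2\le\|Y\|_2^2+m^4S^2\,b\Lambda\|Y\|_1\le b^C2^{-d}q^{s-1}2^\nu .$$
The rows of $g_i-w_iG$ are orthogonal to $V_i$, so its inner products with $O_i$ and with $T_i$ are equal. Now (16), (19) and the Cauchy–Schwarz inequality give (d).

*Step 7. Choice of the parameters.* By (12) and (13), the errors in (d) add up to at most
$$CM\,d_1^{(\rho+1)(s-1)}\sum_{b\ge b_1}b^C\,2^{-b^{1/40}/2},$$
where $b$ runs over the integers. Fix $R$, depending only on $s$ and $\rho$, so large that this is at most $M/8$ and all earlier requirements on $R$ hold. From now on $d_1$ is a constant, and $t$ is bounded by (13).

Let $q$ be the least integer for which the right side of (12) is at least $2N/\delta$. Then
$$q\asymp\log N,\qquad2^\nu\asymp N/(\log N)^{s-1},\qquad 2^{2q}\le2^{2\nu/3}=o(N^{2/3}).$$
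All requirements on $q$ therefore hold for $N\ge N_0$.

The space $\Omega_\tau$ is a single copy of $\Omega$, and $\Theta_\tau$ is an averaging operator. So the rows of $g_\tau$ are orthogonal to $V$, and by (17) and (d),
$$\langle g_\tau,O\rangle=\langle g_\tau,O_\tau\rangle\ge M/8 .$$
Since $\Omega$ has mass $2^\nu$, some $r$ satisfies $\int g_\tau(r,\cdot)\,O(r,\cdot)\ge|\mathcal K_0|/8\ge cq^{s-1}$.

Let $g=g_\tau(r,\cdot)/A_\tau$ on $\Omega$, and $g=0$ on the rest of $Z$. We have $|\Omega|\ge2^{-s}|Z|$, and $f_r=(\omega/|Z|)^{\rho-1}O(r,\cdot)$ on $\Omega$. Consequently
$$\operatorname{av}(gf_r)\ge c\,q^{s-1}2^{-\rho\nu}\ge c\,\varepsilon_N.\qquad\square$$

## 5 The Best Choice of Moments

Define the hyperbolic cross
$$H_B=\{\alpha\ge0:\ (1+\alpha_1)\cdots(1+\alpha_s)\le B\}.$$

**Theorem 5.1** *Let $s\ge2$, $\rho\ge1$ and $N\ge N_0(s,\rho)$, and assume (3).*

*(a) If $B$ is the largest integer with $|H_B|\le N$, then $\Gamma(f,H_B)\le CD\,\varepsilon_N$ for all $f\in\mathcal C_\rho$.*

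*(b) If $n_j\ge N^{2/3}$ for all $j$, then for every system $U$ of $N$ functions there is $r\in Z$ with $\Gamma(f_r,U)\ge c\,\varepsilon_N/D$.*

**Proof.** Induction on $s$ gives the standard estimate $|H_B|\asymp B(\log B)^{s-1}$ for $B\ge2$. Hence $B\asymp N/(\log N)^{s-1}$. Splitting the sum in (7) dyadically, we bound it by
$$\sum_{i\ge0}|H_{2^{i+1}B}|\,(2^iB)^{-\rho-1}\le CB^{-\rho}(\log B)^{s-1}\le C\varepsilon_N.$$
This proves (a). Assertion (b) follows from Theorem 4.1 and (6). $\square$

**Remark 5.1** The system $U$ in (b) may depend on $p$. In particular, choosing each new moment function in the light of the earlier moments cannot improve the order. Assertion (a) uses only the upper inequality in (3), and (b) only the lower one.

**Remark 5.2** The polynomials in (9) are explicit feasible solutions of the duals of (1). They attain the order in (a) without solving a linear program. The constants have not been optimized, and the theorem does not decide which moments are best for small $N$.

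## 6 Illustrative Examples

In all examples we assume (3), and implied constants may depend on $s,\rho,D$. In the first two, $n_j/4\le r_j\le3n_j/4$ for all $j$.

**Example 6.1** Let $H$ be the set (2), with $m\ge1$ and $2m+1\le n_j/(512\rho)$ for all $j$. The sum in (7) is at most $Cm^{-\rho}$. The exponents $(k,1,0,\dots,0)$ with $m\le k\le2m$ lie outside $H$ and contribute at least $cm^{-\rho}$ to (8). Therefore
$$\Gamma(f_r,H)\asymp m^{-\rho}$$
for all choices of $m_1,\dots,m_s$, even if the univariate marginal distributions are completely known. Since $N\ge\binom{m+s}s$, the gap is at least of order $N^{-\rho/s}$.

Thus the order of the gap is limited by the missing moments such as $E[X_1^kX_2]$, which have high degree in one variable and low positive degree in another. The hyperbolic cross supplies these moments.

**Example 6.2** Suppose that all $(s-1)$-dimensional marginal distributions are known, and $n_j\ge1024\rho$ for all $j$. This information corresponds to a lower set that omits $(1,\dots,1)$. By (8), the gap for $f_r$ stays above a positive constant, however large the grid is.

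**Example 6.3** Let $s=3$, and suppose that all probabilities $P(X_1\ge r_1,X_2\ge r_2,X_3\ge r_3)$ are to be enclosed in intervals of length $\varepsilon$. Let $\varepsilon$ be small and the grid sufficiently large. By Example 6.1, sets of the form (2) need on the order of $\varepsilon^{-3}$ moments. By Theorem 5.1, on the order of
$$\varepsilon^{-1}\log^4(1/\varepsilon)$$
power moments suffice, and no system of generalized moments can do with fewer, apart from a constant factor.
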